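# Sensor and Actuator Selection for Factored Markov Decision Processes on Bounded-Degree Planar Networks: An Additive Approximation Scheme and a Rank Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-time sensor and actuator selection for factored Markov decision processes (fMDPs) is inapproximable in general. We study fMDPs whose $n$ state variables interact locally on a bounded-degree graph that is planar or excludes a fixed minor. The alphabets, interaction range and discount factor are fixed. Initial states are independent, local rewards lie in $[0,1]$, and sensor costs lie within a fixed ratio. The local dynamics are otherwise arbitrary. Each sensor reads one variable through a fixed likelihood matrix, which is either exact or noisy, in the sense that some reading is possible in every state. If this matrix has full row rank, we compute in polynomial time, for every fixed $\varepsilon>0$, a selection that meets both budgets and a decentralized policy whose return is within $\varepsilon n$ of the centralized optimum. This holds although evaluating a *given* sensor set to that accuracy is NP-hard. If the rank is neither full nor one, selection itself is NP-hard to approximate, for a suitable fixed degree and range. The running time has a tower-type dependence on $1/\varepsilon$.

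## 1 Introduction

Factored MDPs describe large controlled systems through small transition and reward tables, each involving a few state variables [2,3]. These variables often have physical locations. Robots in a warehouse interact with nearby robots, and a fault in a distribution grid moves to adjacent buses. The designer of such a system must decide where to install a limited number of sensors and actuators, so that the best controller using them earns a high return.

Bhargav, Ghasemi and Sundaram [1] formulated these selection problems for fMDPs and proved that they admit no non-trivial approximation factor unless P = NP. They also found that a greedy algorithm, given an oracle for optimal returns, often performs well. Their reduction uses reward terms that depend on an unbounded number of variables. It therefore leaves open the question raised by their motivating examples: can sensors and actuators be selected near-optimally for a spatial network with local interactions?

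The usual approach to planar problems is to cut the graph into small blocks and solve each separately [7]. Partial observation obstructs this approach. Suppose that $x_1,\dots,x_n$ are hidden uniform bits, and that sensors report $x_1$ and all differences $x_i\oplus x_{i+1}$. A central controller knows every bit, whereas a block that lacks the first sensor knows none. One boundary reading can thus change the return by order $n$. In two dimensions the effect survives sensor noise [11,13].

Table 1 lists the closest results. Greedy guarantees rely on diminishing returns [4,6], which optimal returns lack [1]. The near-optimality of local policies in [9] concerns fully observed networks with weak interactions. Closest in method are El Alaoui and Montanari [10], who show that static estimation on amenable graphs is local for almost every rate at which hidden variables are revealed exactly. Rebeschini and van Handel [11] relate long-range effects in filtering to symmetries of the observations. Our problem differs in three ways. Actions determine what is observed later, exact side information is unavailable, and a node that already has a sensor cannot be measured any better.

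| Reference | Problem setting | Result |
|---|---|---|
| [4] | Information gain, conditionally independent sensors | Factor $1-1/e$ |
| [5] | Value of information, no controlled dynamics | Exact on chains, hard on polytrees |
| [6] | One decision, signals are substitutes | Factor $1-1/e$ |
| [10] | Static estimation with exact side information | Local estimators are near-optimal |
| [1] | Selection for general fMDPs | Inapproximable |
| **This work** | Selection and control on bounded-degree planar networks | Error $\varepsilon n$ or NP-hardness, according to the sensor's rank |

*Table 1. Related results on selection and locality.*

**Contributions.** All results concern the model of Section 2, in which the discount factor, degree, interaction range and sensor cost ratio are fixed.

First, we show that on planar networks it is NP-hard to approximate the return of a given sensor set within $\varepsilon_0n$, for every informative sensor and a suitable degree and range. If the sensor's likelihood matrix is also rank-deficient, finding a near-optimal set is NP-hard (Theorem 1).

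Second, we consider exact sensors and noisy sensors of full row rank, on networks that exclude a fixed minor. After adding sensors at an arbitrarily small fraction of the nodes, *every* centralized policy is matched within $\varepsilon n$ by controllers that act on blocks of constant size and never communicate (Theorem 2). No weak-coupling, mixing or submodularity assumption is needed.

Third, for the same sensors and networks, we give a polynomial-time scheme with additive error $\varepsilon n$ for selecting sensors, actuators and a policy jointly, without exceeding either budget (Theorem 3). Selecting a good sensor set is therefore easier than evaluating an arbitrary one, which is the task delegated to the oracle in [1]. Among exact and noisy sensors, the rank alone determines whether a scheme exists, unless P = NP (Corollary 1).

## 2 Problem Formulation

Fix a state alphabet $\mathcal S$ of size $q\ge2$, a finite action alphabet $\mathcal A$ containing a default action $0$, a rational discount factor $\gamma\in(0,1)$, and positive integers $\Delta,\rho,h$.

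A *network* is a graph $G=(\mathcal V,\mathcal E)$ with $n$ nodes, maximum degree at most $\Delta$, and no $K_h$ minor. Planar graphs have no $K_5$ minor. The ball of radius $d$ around $v$ is denoted by $\mathcal N_d(v)$. It has at most $(\Delta+1)^d$ nodes.

Node $v$ has a state $s_v(t)\in\mathcal S$ and an action $a_v(t)\in\mathcal A$. The initial states are independent, with given distributions. Given the past, the next states are drawn independently as
$$s_v(t+1)\sim\mathcal T_v\big(\cdot\mid s_{\mathcal N_\rho(v)}(t),a_{\mathcal N_\rho(v)}(t)\big).$$
Node $v$ earns a reward $r_v(t)\in[0,1]$, which is a function of the same arguments. All tables are rational and form part of the input.

### 2.1 The Sensor Model

Fix a finite set $\mathcal O$ and a rational stochastic matrix $W$, with rows indexed by $\mathcal S$ and columns by $\mathcal O$. Each node generates a reading $y_v(t)\sim W(\cdot\mid s_v(t))$, with independent noise. The agent sees this reading only if $v$ has a sensor. A node carries at most one sensor.

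**Definition 1.** The matrix $W$ is *exact* if its rows have disjoint supports. It is *noisy* if some reading has positive probability in every state. It is *regular* if it is exact, or noisy and of rank $q$.

For example, a binary symmetric sensor is regular for every error probability other than $1/2$.

### 2.2 The Selection Problems

A sensor at $v$ costs $c_v\in[1,\bar c]$, where $\bar c$ is fixed. An actuator at $v$ costs $k_v\ge0$. The budgets are $C,K\ge0$.

For a sensor set $\Gamma$ and an actuator set $\Upsilon$, let $\Pi_{\Gamma,\Upsilon}$ be the class of policies that choose $a(t)$ from all the readings $y_\Gamma(0),\dots,y_\Gamma(t)$, with $a_v(t)=0$ for $v\notin\Upsilon$. Randomization does not increase the optimal return, so we take policies to be deterministic. Define
$$V(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\sum_v r_v(t),\qquad V^*_{\Gamma,\Upsilon}=\sup_{\pi\in\Pi_{\Gamma,\Upsilon}}V(\pi).$$

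**Problem 1 (Joint Selection).** Maximize $V^*_{\Gamma,\Upsilon}$ subject to $c(\Gamma)\le C$ and $k(\Upsilon)\le K$. Denote the maximum by $\mathrm{OPT}$.

The *fMDP-SS Problem* is the case of free actuators, in which we write $V_\Gamma^*=V^*_{\Gamma,\mathcal V}$. The *fMDP-AS Problem* is the case of exact sensors with $C\ge c(\mathcal V)$. An *additive approximation scheme* finds, in polynomial time for each fixed $\varepsilon>0$, a feasible selection of value at least $\mathrm{OPT}-\varepsilon n$.

**Remark 1.** The histories in [1] also list past rewards. Here the agent does not observe realized rewards, as is usual for partially observable MDPs. Belief-based expected rewards are functions of the readings and add no information.

## 3 Complexity and Approximability Analysis

We first show that local interactions on a planar graph do not by themselves make the problem tractable. The building block is a grid that carries information over long distances despite noise. Such grids appear in [11,13], and Lemma 1 is a standard contour estimate. The proofs of all lemmas are in Appendix A.

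*Example 1:* Each vertex of an $L\times2L$ grid, $L\ge2$, holds a bit $x_u$. Each edge $uv$ reports $x_u\oplus x_v$. Given $x$, the reports are wrong independently, each with probability at most $p$. Let $\hat x$ be an assignment that agrees with the largest number of reports.

**Lemma 1.** There is an absolute constant $p_*\in(0,1/64]$ such that the following holds for $p\le p_*$. With probability at least $1-L^{-2}$, either $\hat x$ or its complement differs from $x$ at fewer than $L^2/4$ vertices.

**Theorem 1.** Fix $\gamma$ and a matrix $W$ of rank at least 2, and let $\mathcal A=\{0,1\}$ and $\rho=3$. There are $\Delta$ and $\varepsilon_0>0$ for which the following tasks are NP-hard for the fMDP-SS Problem on planar networks:

1. approximating $V_\Gamma^*$ within $\varepsilon_0n$, for a given $\Gamma$;
2. if $\operatorname{rank}W<q$, finding a feasible $\Gamma$ with $V^*_\Gamma\ge\mathrm{OPT}-\varepsilon_0n$, even with unit costs;
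3. finding such a $\Gamma$ when the bound $\bar c$ on sensor costs is dropped.

*Proof.* We reduce from 3-SAT.

*Encoding bits.* Choose states $e_0,e_1$ whose rows in $W$ differ. Choose $k_0$ so that $k_0$ independent readings distinguish them with error at most $p_*$ under either hypothesis.

For part 2, take $z\ne0$ with $zW=0$. Its entries sum to zero. Its normalized positive and negative parts are therefore distributions $\nu_0,\nu_1$ with disjoint supports and $\nu_0W=\nu_1W$. For parts 1 and 3, let $\nu_0,\nu_1$ be the point masses at $e_0,e_1$.

A node *stores* a bit $x$ by drawing its state afresh from $\nu_x$. Transition and reward tables can read a stored bit. In part 2, a sensor reveals nothing about it. In parts 1 and 3, storing nodes will have no sensors.

*The skeleton.* For clause $j=1,\dots,M$, join two vertices $u_j,u_j'$ by three paths, called *wires*, labelled by the literals of the clause. Join $u_j'$ to $u_{j+1}$ for $j<M$. Draw this graph in general position so that every two wires cross. For instance, make each wire from three segments, with the middle segments crossing pairwise.

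At each crossing, subdivide both strands, and call the two new vertices *twins*. Subdivide further so that identifying twins gives a simple plane graph. Let $N$ be the number of vertices before identification. Finally, attach to $u_M'$ a path of $N$ new vertices, the *tail*, without creating crossings. This skeleton has polynomial size and maximum degree 4.

*The tiles.* Put $L=10N$. Replace each skeleton vertex by a *tile*, which is an $L\times L$ grid of *spins* joined by *links*. Replace each skeleton edge by $L$ links between a side of one tile and a side of the other, so that the two tiles form an $L\times2L$ grid.

Assign distinct sides to the edges at a vertex, in the cyclic order of the drawing. Superpose twin tiles, with one using its left and right sides and the other its top and bottom. Identifying superposed spins gives a planar graph, whose vertices we call *sites*.

The spins in the tile of $u_1$ are *anchors*. A *probe* is a link or an anchor. Its value is the XOR of the link's two bits, or the anchor's bit.

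*States and transitions.* The network has one *hub* for each site, and hubs are adjacent when their sites are. Hubs remain in state $e_0$.

Where two wires with opposite literals cross, the action of each hub *enables* exactly one of its two spins. All other spins are always enabled. The following nodes are attached to hubs as leaves.

- Each spin has a *source*, which stores a fresh uniform bit at every step.
- Each spin has a *memory*, which stores the previous bit of its source. At time 0 it stores an independent uniform bit.
- Each probe has $k_0$ *report nodes*, attached to the hub of one of its spins. They start in $e_0$. At time $t+1$ they take state $e_x$, where $x$ is the probe's value on the source bits at time $t$, provided that its spins were all enabled at time $t$. Otherwise they take state $e_0$.

This network is planar, its degree is bounded in terms of $k_0$, and all interactions have range at most 3.

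*Rewards and budget.* The memory of a tail spin earns 1 when its action equals its stored bit. Let $C$ be the number of report nodes, so that $NL^2\le C\le6k_0NL^2$. Put $g=1/(30k_0)$.

Add $C$ isolated *decoys*. A decoy starts in $e_0$, is freshly uniform on $\{e_0,e_1\}$ at each later step, and earns $g$ for guessing its state. All other rewards are zero, and $n\le8C$. Sensor costs are 1, except that sources and memories cost $C+1$ in part 3.

Write
$$V_\Gamma^*=V_\emptyset^*+\frac{\gamma}{1-\gamma}\operatorname{gain}(\Gamma).$$
The value $V_\emptyset^*$ is explicit, since every uniform bit is then guessed with probability $1/2$. A sensor on a decoy adds exactly
$$g'=\tfrac g2\,d_{\rm TV}\big(W(\cdot\mid e_0),W(\cdot\mid e_1)\big)\in(0,g/2]$$
to the gain.

The readings up to time $t$, and hence the enabling actions, are independent of the source bits at time $t$. Only the reports at time $t+1$ can help to guess these bits. Each report involves at most two spins, and a spin involved in no sensed report is guessed with probability $1/2$. A feasible set with $d$ sensors on decoys therefore satisfies
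$$\operatorname{gain}(\Gamma)\le g'd+(C-d).\tag{1}$$

*Satisfiable formulas.* Sense all report nodes, and enable the wires whose literals are true under a satisfying assignment. This gives a path of at most $2N$ fully enabled tiles, from $u_1$ to the end of the tail.

By Chebyshev's inequality, the anchor reports have fewer than $L^2/4$ errors with probability at least $1-L^{-2}$. Apply Lemma 1 to each consecutive pair of tiles on the path. Two estimates of one tile, each with fewer than $L^2/4$ errors, agree on more than half of it. The ambiguity between an estimate and its complement can thus be resolved by majority, one tile after another.

With probability at least $1-2N/L^2\ge0.98$, more than three quarters of the tail spins are guessed correctly. The gain is at least $NL^2/5\ge gC$.

*Unsatisfiable formulas.* Fix any actions. Suppose that a path of links through enabled spins joins an anchor to a tail spin. It must traverse a whole wire of every clause. Since the formula is unsatisfiable, two of these wires have opposite literals.

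At their crossing, we obtain a left–right path in one twin tile and a top–bottom path in the other. These paths share a site, at which both spins would be enabled. This is impossible.

The enabled component of a tail spin therefore contains no anchor. Flipping all bits of that component preserves every report, so the spin is uniform given the readings. Hence $\operatorname{gain}(\Gamma)=g'd$ for every feasible $\Gamma$.

*Conclusion.* Set $\varepsilon_0=\gamma gg'/(64(1-\gamma))$. An error of $\varepsilon_0n$ in return is an error of at most $gg'C/8$ in gain. The set of all report nodes has gain at least $gC$ in one case and 0 in the other, which proves part 1.

Now let $\Gamma$ be $\varepsilon_0n$-optimal. If the formula is unsatisfiable, the optimal gain is $g'C$, so $C-d\le gC/8$. If it is satisfiable, (1) gives $C-d\ge3gC/8$. Counting the sensors on decoys thus decides satisfiability, which proves parts 2 and 3. ∎

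## 4 An Approximation Scheme

The reduction depends on bits that the designer cannot learn about by buying more sensors. We now show that regular sensors of comparable costs remove this obstacle, even under feedback.

### 4.1 Local Policies

We use the separator theorem of Alon, Seymour and Thomas [8], applied recursively as in [7]. For a $K_h$-minor-free graph and any $r\ge1$, it finds in polynomial time $O_h(n/\sqrt r)$ nodes whose removal leaves components of size at most $r$.

Treating the removed nodes as singletons gives, for each $i\ge0$, a partition with parts of size at most $4^i$ that cuts at most $\beta_0n2^{-i}$ edges. Here $\beta_0$ depends only on $h$ and $\Delta$. When $4^i\ge n$ we use the partition with one part.

Let $\mathcal P_i$ be the common refinement of the partitions with index at least $i$. Its *blocks* have at most $4^i$ nodes, it refines $\mathcal P_{i+1}$, and it cuts at most $2\beta_0n2^{-i}$ edges.

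Fix a horizon $H\ge2$ and put $D=\rho H$. The *core* of a block $B$ is $B^\circ=\{v:\mathcal N_D(v)\subseteq B\}$. Let $\partial_i$ be the set of nodes outside all cores of $\mathcal P_i$. Each such node is within distance $D$ of an endpoint of a cut edge, so
$$\partial_{i+1}\subseteq\partial_i,\qquad|\partial_i|\le\beta n2^{-i},\qquad\beta=4\beta_0(\Delta+1)^D.\tag{2}$$

Let $V_H(\pi)$ be the return from times $t<H$, and let $J_\ell(\pi)$ be the part of it earned outside $\partial_\ell$. A policy is *$\ell$-local* if the actions in each $B\in\mathcal P_\ell$ depend only on readings in $B^\circ$. The policies that we construct take default actions from time $H$ on.

A *plan* for $B$ at time $t$ specifies $a_B(t)$. For $t<\tau<H$, it specifies $a_B(\tau)$ as a function of the available readings in $B^\circ$ at times $t+1,\dots,\tau$.

**Lemma 2.**

1. Suppose that a plan for $B$ is chosen at time $t$ and then followed. Given the entire past, the expected reward of each node of $B^\circ$ at each time $t,\dots,H-1$ depends only on $s_B(t)$, the plan and the tables in $B$.
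2. For every $\pi\in\Pi_{\Gamma,\Upsilon}$, some $\pi'\in\Pi_{\emptyset,\Upsilon}$ satisfies $V_H(\pi')\ge V_H(\pi)-H(\Delta+1)^{2D}|\Gamma|$.

The next lemma makes a single round of decisions local. It concerns the following setting.

*Example 2:* Let $Z$ be a finite-valued random variable. Let $\omega=(\omega_v)_{v\in\mathcal V}$ be random, with each $\omega_v$ taking at most $q^H$ values. Given $Z$, the law of $\omega$ is proportional to a product of nonnegative factors, each involving one ball of radius $\rho$. The state $X_v\in\mathcal S$ is a function of $\omega_v$. Given $(Z,\omega)$, the readings $Y_v\sim W(\cdot\mid X_v)$ are independent. Each $b\in\mathcal P_\ell$ has a finite set of plans $p$ and a payoff $Q_b(X_b,p)\in[0,1]$.

**Lemma 3.** Let $W$ be regular. For all $\ell$ and $\alpha\in(0,1]$ there is a computable $\ell'\ge\ell$, depending only on $\ell,\alpha,H$ and the fixed parameters, with the following property. In Example 2, take any $\Gamma$ and any rules $p_b(Z,Y_\Gamma)$. Then there are a set $\Lambda$ with $|\Lambda|\le\alpha n$ and rules $p_b'$ such that
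$$\sum_b\mathbb E\,Q_b(X_b,p_b')\ge\sum_b\mathbb E\,Q_b(X_b,p_b)-\alpha n.$$
Each $p_b'$ depends only on $Z$ and $Y_{(\Gamma\cup\Lambda)\cap B^\circ}$, where $B\in\mathcal P_{\ell'}$ contains $b$.

We apply this lemma backwards in time, using larger blocks for earlier decisions. In this order, the rounds already treated are summarized by finitely many local plans, and the distribution of the past is unchanged.

**Theorem 2.** Let $W$ be regular, $H\ge2$ and $\alpha\in(0,1]$. There is a computable $\ell$, independent of the instance and satisfying $H\beta2^{-\ell}\le\alpha$, for which the following holds. For every $\Gamma,\Upsilon$ and $\pi\in\Pi_{\Gamma,\Upsilon}$, there are $\Gamma'\supseteq\Gamma$ and an $\ell$-local policy $\pi'\in\Pi_{\Gamma',\Upsilon}$ with
$$|\Gamma'\setminus\Gamma|\le\alpha n,\qquad J_\ell(\pi')\ge V_H(\pi)-\alpha n.$$
In particular, $V(\pi')\ge V(\pi)-\big(\alpha+\gamma^H/(1-\gamma)\big)n$.

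*Proof.* Choose $\ell_H$ with $H\beta2^{-\ell_H}\le\alpha/2$, and write $J=J_{\ell_H}$. By (2), $J(\pi)\ge V_H(\pi)-\alpha n/2$. Let $Z_t=(y_\Gamma(0),\dots,y_\Gamma(t-1))$.

For $t=H,\dots,0$, we construct a scale $\ell_t\ge\ell_H$, a set $\Gamma^t\supseteq\Gamma$ and a policy $\pi^t\in\Pi_{\Gamma^t,\Upsilon}$ with three properties.

- **(a)** Before time $t$, the policy $\pi^t$ agrees with $\pi$.
- **(b)** At each time $\tau\ge t$, the actions in $B\in\mathcal P_{\ell_t}$ depend only on $Z_t$ and on the readings of $\Gamma^t\cap B^\circ$ at times $t,\dots,\tau$.
- **(c)** Both $J(\pi)-J(\pi^t)$ and $|\Gamma^t\setminus\Gamma|$ are at most $(H-t)\alpha n/(2H)$.

Start with $\Gamma^H=\Gamma$ and with $\pi$ truncated at time $H$. Suppose that stage $t+1$ has been constructed.

By (a) and (b), each $b\in\mathcal P_{\ell_{t+1}}$ follows a plan $p_b(Z_t,y_\Gamma(t))$ from time $t$ on. Consider all plans for $b$ that use the sensors $\Gamma^{t+1}$ and the actuators $\Upsilon$. The nodes of $b$ counted by $J$ lie in $b^\circ$. By Lemma 2, their expected discounted reward from time $t$ on is a function $Q_b(s_b(t),p)\in[0,H4^{\ell_{t+1}}]$, whatever the other blocks do.

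Set $Z=Z_t$, $\omega_v=(s_v(0),\dots,s_v(t))$, $X_v=s_v(t)$ and $Y_v=y_v(t)$. Conditioning on $Z_t$ fixes all earlier actions. The conditional law of $\omega$ is therefore proportional to
$$\prod_v\Pr[s_v(0)]\ \prod_{\tau<t}\Big(\prod_v\mathcal T_v\big(s_v(\tau+1)\mid s_{\mathcal N_\rho(v)}(\tau),a_{\mathcal N_\rho(v)}(\tau)\big)\prod_{v\in\Gamma}W\big(y_v(\tau)\mid s_v(\tau)\big)\Big).$$
This is the setting of Example 2, even though $\pi$ is centralized.

Divide the payoffs by $H4^{\ell_{t+1}}$ and apply Lemma 3 with accuracy $\alpha/(2H^24^{\ell_{t+1}})$. Let $\ell_t$ be the resulting scale, and put $\Gamma^t=\Gamma^{t+1}\cup\Lambda$. Let $\pi^t$ follow $\pi$ before time $t$ and the plans $p_b'$ afterwards.

Property (a) is immediate. Property (b) holds because $b\subseteq B$ implies $b^\circ\subseteq B^\circ$. The loss in $J$ and the number of new sensors are each at most $\alpha n/(2H)$, which gives (c).

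Since $Z_0$ is empty, $\pi^0$ is $\ell_0$-local. Also $J_{\ell_0}\ge J$. Take $\ell=\ell_0$, $\Gamma'=\Gamma^0$ and $\pi'=\pi^0$. ∎

### 4.2 The Algorithm

A *local design* $d$ for $B\in\mathcal P_\ell$ consists of sensors $\Gamma_d\subseteq B^\circ$, actuators $\Upsilon_d\subseteq B$, and an $H$-step policy that uses only these. The *empty design* buys nothing.

By Lemma 2, the $H$-step return $J_B(d)$ of the core does not depend on the designs of other blocks. The number of local designs is bounded independently of $n$, and each $J_B(d)$ is a polynomial of bounded size in the table entries. Consider the linear program
$$\begin{aligned}\max_{x\ge0}\quad&\sum_{B,d}x_{B,d}J_B(d)\\ \text{s.t.}\quad&\sum_dx_{B,d}=1\ \ (B\in\mathcal P_\ell),\qquad\sum_{B,d}x_{B,d}\,c(\Gamma_d)\le C,\qquad\sum_{B,d}x_{B,d}\,k(\Upsilon_d)\le K.\end{aligned}\tag{3}$$

**Algorithm 1** (input: an instance and $\varepsilon\in(0,1]$)

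1. Choose $H\ge2$ with $\gamma^H/(1-\gamma)\le\varepsilon/4$. Put $\delta=\varepsilon/(4H(\Delta+1)^{2D})$ and $\alpha=\varepsilon\delta/(4H\bar c)$. Take $\ell$ from Theorem 2.
2. If $n<8H4^\ell/\varepsilon$, maximize $V_H$ over feasible selections and policies by exhaustive search, and stop.
3. Compute $\mathcal P_\ell$, all values $J_B(d)$, and a basic optimal solution $x$ of (3).
4. Give block $B$ the design $d$ with $x_{B,d}=1$ if there is one, and the empty design otherwise.

**Theorem 3.** Let $W$ be regular. For every instance of Problem 1, Algorithm 1 returns a feasible pair $(\hat\Gamma,\hat\Upsilon)$ and a policy $\hat\pi\in\Pi_{\hat\Gamma,\hat\Upsilon}$ with
$$V(\hat\pi)\ge\mathrm{OPT}-\varepsilon n.$$
It is deterministic and runs in time $f(\varepsilon)$ times a fixed polynomial in the input length, where $f$ depends only on the fixed parameters. The policy consists of independent controllers on blocks whose size is bounded independently of $n$.

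*Proof.* Feasibility, the running time and the form of the policy follow from the construction. Let $(\Gamma,\Upsilon,\pi)$ maximize $V_H$ under the budgets. Then $V_H(\pi)\ge\mathrm{OPT}-\varepsilon n/4$, which settles the case in step 2. We claim that the value of (3) is at least $V_H(\pi)-\varepsilon n/2$.

Suppose that $C<\delta n$. Then $|\Gamma|<\delta n$, and Lemma 2 gives a policy without sensors that loses at most $\varepsilon n/4$. This policy is $\ell$-local. Ignoring the rewards in $\partial_\ell$ loses at most $\alpha n\le\varepsilon n/4$ more.

Suppose that $C\ge\delta n$, and put $\theta=\varepsilon/(4H)$. Theorem 2 gives local designs of total value at least $V_H(\pi)-\alpha n$. Their actuator cost is at most $K$, and their sensor cost is at most $C+\bar c\alpha n\le(1+\theta)C$. In each block, give this design weight $1-\theta$ and the empty design weight $\theta$. The resulting solution is feasible for (3) and loses at most $\theta Hn=\varepsilon n/4$ more. This proves the claim.

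A basic solution has at most $|\mathcal P_\ell|+2$ positive entries, and every block has at least one. Hence at most two blocks are fractional. Step 4 loses at most $2H4^\ell\le\varepsilon n/4$. All uncounted rewards are nonnegative, so the total loss is at most $\varepsilon n$. ∎

If $\mathrm{OPT}\ge\nu n$, the approximation ratio is at least $1-\varepsilon/\nu$. This applies, for example, when the reward counts healthy nodes in a grid and a constant fraction of them can be kept healthy.

**Corollary 1.** Assume P ≠ NP. Fix $\gamma$ and a matrix $W$ that is exact or noisy. The unit-cost fMDP-SS Problem on planar networks has an additive approximation scheme for all $\mathcal A,\Delta,\rho$ if and only if $\operatorname{rank}W\in\{1,q\}$. For binary state variables, a scheme exists for every $W$.

*Proof.* Sensors of rank 1 carry no information, so $\Gamma=\emptyset$ is optimal. Theorem 3 covers rank $q$, and Theorem 1 covers the other ranks. A matrix with two rows is always exact or noisy. ∎

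**Remark 2.** Unless P = NP, the error in Theorem 3 cannot be reduced to $n^{1-\eta}$ for any fixed $\eta>0$. Dominating Set is NP-complete on planar graphs of maximum degree 3 [15]. Take $M$ disjoint copies of such a graph and a budget of $kM$ unit-cost actuators. Reward a node when it or a neighbor plays action 1. If $k$ nodes dominate the graph, every node can be rewarded. Otherwise at least $M/(k+1)$ copies receive at most $k$ actuators, and each of these contains an unrewarded node. For a polynomially large $M$, this gap exceeds $n^{1-\eta}$.

## 5 Conclusions

For local fMDPs on bounded-degree minor-free networks, with a fixed discount factor and regular sensors of comparable costs, sensors, actuators and a policy can be chosen in polynomial time within $\varepsilon n$ of the centralized optimum. The reason is that a small change to the sensor set removes nearly all the advantage of centralized information. With informative but rank-deficient sensors, or with unbounded sensor costs, selection is NP-hard to approximate even on planar networks.

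The scheme is not practical: our bound on the block size is a tower of exponentials of height $O(H)$. Its additive guarantee is informative mainly when the budgets allow a constant fraction of the nodes to be equipped. The analysis does not cover full-rank matrices that are neither exact nor noisy, or graphs whose separators are larger than order $\sqrt n$.

## Appendix A: Theoretical Proofs

### A.1 Proof of Lemma 1

Let $A=\{u:\hat x_u\ne x_u\}$. Its edge boundary is a disjoint union of *bonds*, that is, minimal nonempty cuts. On these edges, $\hat x$ agrees with a report exactly when the report is wrong. Flipping one side of a bond cannot improve $\hat x$. Each of these bonds is therefore *bad*, meaning that at least half of its reports are wrong.

The smaller side of a bond with $k$ edges has at most $k^2$ vertices. This is clear for $k\ge L$. For $k<L$, some row and some column contain no cut edge, and all such rows and columns lie on one side. The other side lies in the intersection of at most $k$ rows and $k$ columns.

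Either $A$ or its complement is the symmetric difference of the smaller sides of its bonds. Its size is thus at most
$$S=\sum_{E\text{ a bad bond}}|E|^2.$$

Bonds are cycles of the planar dual, in which every vertex but the outer one has degree 4. At most $(k+1)3^{k-1}\le6^k$ bonds of size $k$ contain a given edge. Each is bad with probability at most $(2\sqrt p)^k$.

Put $w(E)=|E|^2\Pr[E\text{ is bad}]^{1/2}$. For sufficiently small $p_*$, every edge $e$ satisfies
$$\sum_{E\ni e}w(E)\le\sum_{k\ge1}k^26^k(2\sqrt{p_*})^{k/2}\le\frac1{32}.$$
There are fewer than $4L^2$ edges, so $\mathbb ES\le L^2/8$. Edge-disjoint bonds are bad independently, so
$$\operatorname{Var}S\le\sum_e\Big(\sum_{E\ni e}w(E)\Big)^2\le\frac{L^2}{256}.$$
Chebyshev's inequality gives $\Pr[S\ge L^2/4]\le L^{-2}$. ∎

### A.2 Proof of Lemma 2

Generate the initial state, transitions and readings of each node from independent random numbers attached to that node.

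For part 1, consider the states at time $\tau$ of the nodes within distance $D-\rho(\tau-t)$ of $B^\circ$. By induction on $\tau$, they are determined by $s_B(t)$, the plan, and the later random numbers in $B$. Indeed, each transition looks only a distance $\rho$ further out, and the plan reads only $B^\circ$. For $\tau\le H-1$ the radius is at least $\rho$, so these states and the actions in $B$ determine the rewards in $B^\circ$.

For part 2, induction on time shows that the first $H$ joint actions of $\pi$ are determined by the random numbers within distance $D$ of $\Gamma$. The first $H$ rewards of $v$ are determined by these actions and the random numbers in $\mathcal N_D(v)$. If $v$ is more than $2D$ from $\Gamma$, the two collections of random numbers are independent.

Replacing the action sequence by an independent copy therefore preserves the expected rewards of every such $v$. At most $(\Delta+1)^{2D}|\Gamma|$ nodes remain, and each loses at most $H$. Fix a realization of the copy that is at least as good as the average. ∎

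### A.3 Proof of Lemma 3

We first allow each large block to know the hidden variables on its boundary. We show that it can then discard a sparse random set of readings. Discarding them makes room for fresh readings, and an entropy bound shows that the boundary is unnecessary.

The entropy bound follows the perturbation method of [10,14]. Balancing the boundary size against the square root of the volume is the idea of Imry and Ma, made rigorous for disordered spin systems in [12].

Call the blocks of $\mathcal P_\ell$ *cells*. There are at most $n$ cells, each with at most $m=4^\ell$ nodes. We treat noisy $W$ first.

*Constants.* Let $\bot$ be a reading with $W(\bot\mid x)\ge w>0$ for all $x$. Let $\kappa\ge1$ bound the absolute row sums of a right inverse of $W$. Taking tensor powers gives, for every cell $b$ and signed measure $z$ on $\mathcal S^b$,
$$\|z\|_1\le\kappa^m\|zW^{\otimes b}\|_1.\tag{4}$$

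Choose $\lambda\ge1$, then $R$, then an integer $T$, such that
$$\kappa^m\sqrt{\frac{\beta H\ln q}{2\lambda}}\le\frac\alpha8,\qquad R=\exp\Big(\frac{\lambda^2}{2w^m}\Big),\qquad\frac{q^{m/2}R}{\sqrt T}\le\frac\alpha8.$$
Choose integers $\ell\le i_0<\dots<i_T$ with
$$\beta2^{-i_0}\le\frac\alpha8,\qquad\lambda\,4^{i_k}2^{-i_{k+1}}\le\frac{\alpha^2}{16}\quad(0\le k<T).$$
Set $\ell'=i_T$.

*Step 1: Finding two scales with similar beliefs.* At most $\alpha n/8$ cells meet $\partial_{i_0}$. Give them arbitrary constant plans. From now on, $b$ ranges over the other cells.

For $i\ge i_0$, let $B_i\in\mathcal P_i$ contain $b$, so that $b\subseteq B_i^\circ$. Define
$$\mu_b^i=\operatorname{Law}(X_b\mid Z,Y_\Gamma,\omega_{\partial_i}).$$

For a block $B$, put $\zeta_B=\omega_{B\setminus B^\circ}$. Since $D\ge2\rho$, no factor involves both $B^\circ$ and $\mathcal V\setminus B$. Given $(Z,\zeta_B)$, the variables and readings in $B^\circ$ are therefore independent of all the others. Thus $\mu_b^i$ is a function of $(Z,\zeta_{B_i},Y_{\Gamma\cap B_i^\circ})$. Write $\mu_b^i[y]$ for this function evaluated at readings $y$ in place of $Y$.

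The sets $\partial_i$ decrease, so $\mu_b^i$ is a reverse martingale in $i$. Its increments are orthogonal, and $\|\mu_b^i\|_2\le1$. Hence some consecutive pair $(i,j)=(i_k,i_{k+1})$ satisfies
$$\sum_b\mathbb E\|\mu_b^i-\mu_b^j\|_2^2\le n/T.\tag{5}$$
Fix this pair and put $\eta=\lambda2^{-j}$. Then $\eta4^i\le\alpha^2/16$.

*Step 2: Discarding readings.* Mark every cell independently with probability $\eta$, independently of all other variables. Obtain $\tilde Y$ from $Y$ by replacing each reading in a marked cell by $\bot$.

Condition on $(Z,\omega)$. If $P$ is the law of some of the readings in one cell, their modified law is $(1-\eta)P+\eta\delta_{(\bot,\dots,\bot)}$. Its density with respect to $P$ has second moment
$$1+\eta^2\big(P(\bot,\dots,\bot)^{-1}-1\big)\le1+\eta^2w^{-m}.$$
The block $B_j$ has at most $4^j$ cells. The density of $\tilde Y_{\Gamma\cap B_j^\circ}$ with respect to the law of $Y_{\Gamma\cap B_j^\circ}$ therefore has second moment at most $\exp(4^j\eta^2w^{-m})=R^2$.

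Both $\mu_b^i$ and $\mu_b^j$ use only these readings. The Cauchy–Schwarz inequality gives
$$\mathbb E\big\|\mu_b^j[\tilde Y]-\mu_b^i[\tilde Y]\big\|_1\le q^{m/2}R\,\big(\mathbb E\|\mu_b^j-\mu_b^i\|_2^2\big)^{1/2}.$$
Moreover, $\mu_b^i[\tilde Y]=\mu_b^i$ unless a cell of $B_i$ is marked, which has probability at most $\eta4^i$. With (5), we obtain
$$\sum_b\mathbb E\big\|\mu_b^j[\tilde Y]-\mu_b^i\big\|_1\le\Big(\frac{q^{m/2}R}{\sqrt T}+2\eta4^i\Big)n\le\frac{\alpha n}4.$$

Let $\tilde p_b$ be an optimal plan for the belief $\mu_b^j[\tilde Y]$. Under the belief $\mu_b^i$, this plan is within $\|\mu_b^j[\tilde Y]-\mu_b^i\|_1$ of optimal. Both $\tilde p_b$ and $p_b$ are determined by $(Z,Y_\Gamma,\omega_{\partial_i})$ and the marks. Given these variables, $X_b$ has law $\mu_b^i$. Hence
$$\sum_b\mathbb E\,Q_b(X_b,\tilde p_b)\ge\sum_b\mathbb E\,Q_b(X_b,p_b)-\frac{\alpha n}4.\tag{6}$$

*Step 3: The entropy bound.* For $u\in[0,\eta]$, let each cell independently be *open* with probability $u$, *closed* with probability $\eta-u$, and unmarked otherwise. Open and closed cells count as marked, so (6) holds for every $u$. Let $\sigma$ record these statuses.

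For a cell $c\subseteq B\in\mathcal P_j$, define
$$U_c=\begin{cases}Y_{c\cap B^\circ}&\text{if $c$ is open},\\ \text{no data}&\text{if $c$ is closed},\\ Y_{c\cap B^\circ\cap\Gamma}&\text{if $c$ is unmarked},\end{cases}\qquad F_c=\big(Z,\sigma,(U_{c'})_{c'\subseteq B,\ c'\ne c}\big).$$
With $I$ denoting mutual information in nats, put
$$\psi(u)=\sum_{B\in\mathcal P_j}I\big(\zeta_B;(U_c)_{c\subseteq B}\mid Z,\sigma\big).$$
This is a polynomial in $u$, and $0\le\psi(u)\le|\partial_j|H\ln q$.

Differentiate the product law of $\sigma$. Each cell contributes the expected difference between being open and being closed. By the chain rule,
$$\psi'(u)=\sum_{B\in\mathcal P_j}\sum_{c\subseteq B}I(\zeta_B;Y_{c\cap B^\circ}\mid F_c).$$
All terms are nonnegative. Write $I_b=I(\zeta_{B_j};Y_b\mid F_b)$. By the mean value theorem and (2), we can fix $u$ so that
$$\sum_bI_b\le\frac{|\partial_j|H\ln q}{\eta}\le\frac{\beta H\ln q}{\lambda}\,n.\tag{7}$$

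*Step 4: Removing the boundary.* Fix $b$ and write $\zeta=\zeta_{B_j}$. Let $\nu=\operatorname{Law}(X_b\mid F_b,\zeta)$ and $\bar\nu=\operatorname{Law}(X_b\mid F_b)$.

Since $F_b$ contains none of the readings $Y_b$, the corresponding laws of $Y_b$ are $\nu W^{\otimes b}$ and $\bar\nu W^{\otimes b}$. Inequality (4) and Pinsker's inequality give
$$\tfrac12\,\mathbb E\|\nu-\bar\nu\|_1\le\kappa^m\sqrt{I_b/2}.\tag{8}$$

Using independent auxiliary randomness, draw $\zeta'$ from $\operatorname{Law}(\zeta\mid F_b)$. In both $(F_b,\zeta,X_b,Y_b)$ and $(F_b,\zeta',X_b,Y_b)$, the readings $Y_b$ arise from $X_b$ through $W^{\otimes b}$. The total variation distance between these two joint laws is therefore the left side of (8).

The plan $\tilde p_b$ is a function of $(F_b,\zeta,Y_{b\cap\Gamma})$. Define $p_b'$ by substituting $\zeta'$ for $\zeta$. By (7), (8) and Cauchy–Schwarz, the total expected loss from these substitutions is at most
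$$\kappa^m\sqrt{\tfrac n2\textstyle\sum_bI_b}\le\frac{\alpha n}8.$$

Let $\Lambda$ be the union of the open cells. Apart from $\sigma$ and the auxiliary randomness, $p_b'$ uses only $Z$ and the readings in $(\Gamma\cup\Lambda)\cap B_j^\circ$. Since $j\le\ell'$, these lie in the required core.

*Step 5: Fixing the randomness.* Let $\mathcal L$ be the expected loss over all cells, conditional on $\sigma$ and the auxiliary randomness. Steps 1, 2 and 4 give $\mathbb E\mathcal L\le\alpha n/2$. Also $\mathbb E|\Lambda|\le\eta n\le\alpha^2n/16$. Some realization therefore satisfies
$$\mathcal L+\frac2\alpha|\Lambda|\le\alpha n.$$
For this realization, $\mathcal L\le\alpha n$. Since $\mathcal L\ge-n$, we also have $|\Lambda|\le\alpha(1+\alpha)n/2\le\alpha n$. This proves the lemma for noisy $W$.

*Exact sensors.* Take $\kappa=R=1$ and $\tilde Y=Y$, so that (6) follows directly from (5). In Step 3, let a closed cell reveal $Y_{c\cap B^\circ\cap\Gamma}$, and include these readings in $F_c$. The formula for $\psi'$ and the bound (7) are unchanged.

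Now $X_b$ is a function of $Y_b$. Pinsker's inequality directly bounds the distance between the two joint laws in Step 4 by $\sqrt{I_b/2}$. The rest of the proof is the same. ∎
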